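\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}

\title{Sharp variance bounds for the treatment effect in the treated when weights are released without covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inverse probability weighted (IPW) estimate can be computed from a file with three columns: exposure, weight, and outcome. For the average treatment effect, the same file yields a conservative standard error through the Huber-White formula. For the average treatment effect in the treated (ATT) that formula can be anti-conservative, and the existing corrections need the covariates. This paper determines what can be learned about the variance of the IPW ATT estimator from the three columns alone. The weights are assumed to come from a correctly specified logistic model fit by maximum likelihood, and moment conditions are imposed. Sharp upper and lower bounds on the asymptotic variance are derived and are estimated consistently by convex optimization. A larger, closed-form bound gives a conservative standard error from three sums of squares. If in addition the log odds of exposure has a smooth conditional density, then no function of the file is consistent for the variance in general, and every conservative variance estimator is asymptotically at least the sharp upper bound. The last result rests on a proof that the file of estimated weights and the file of true weights are mutually contiguous.
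\end{abstract}

Keywords: contiguity, Huber-White sandwich variance estimator, inverse probability weighting, optimal transport, partial identification, variance estimation

\section{Introduction}

Inverse probability weighting (IPW) divides an observational analysis into two steps. Covariates are first used to construct weights, and weighted outcomes are then compared between exposure groups. The steps need not be carried out by the same people. The covariates may be confidential, or the design of the study may be kept apart from its analysis \citep{Rubin2008}. The second analyst may then hold only an exposure, a weight, and an outcome for each individual. For the average treatment effect this is enough for valid inference, because the Huber-White (HW) standard error (SE), which treats the weights as fixed, is conservative \citep{Lunceford2004}.

\citet{Reifeis2020} showed that this guarantee is lost for the average treatment effect in the treated (ATT), and recommended stacked estimating equations. Later work has followed two lines. The first seeks conditions under which the HW estimator remains conservative. \citet{Orihara2023} showed that it does when effects are homogeneous, and gave further sufficient conditions in terms of covariate moments; see \citet{Morita2026} for Cox models. The second line replaces the HW estimator with other sandwich estimators, bootstraps, or residualized regressions \citep{Matsouaka2022,Li2025,Hartman2025}. Each of these remedies either restricts the treatment effect or goes back to the covariates.

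Is there, then, any generally valid SE for the ATT that uses only the three columns, and if so, which is the smallest? To our knowledge this question has not been considered. We answer it in the setting of \citet{Reifeis2020}, a correctly specified logistic propensity score model, under moment conditions. Theorem \ref{thm:sharp} gives the sharp bounds on the asymptotic variance implied by the distribution of the three columns, and Theorem \ref{thm:est} shows that they can be estimated consistently. Theorem \ref{thm:closed} gives a closed-form conservative SE. Theorem \ref{thm:opt} shows, under a smoothness condition, that no conservative variance estimator computed from the file can improve asymptotically on the sharp upper bound. This includes estimators that try to exploit the traces which the covariates leave in the estimated weights.

Bounding an unidentified variance is an idea due to \citet{Neyman1923}. The closest precedent for our approach is \citet{Aronow2014}, who obtained sharp bounds in randomized experiments by optimizing over couplings of the potential outcomes. Worst-case and best-case SEs under unknown correlations are studied by \citet{Cocci2025} and \citet{Cha2026}. Our problem has a second unknown besides the coupling, namely the linear space spanned by the missing covariates. As a result the objective is nonlinear in the coupling, and the worst case need not be a perfectly monotone one.

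Section \ref{sec:methods} states the bounds, their estimators, and the optimality result. Section \ref{sec:calc} evaluates the bounds in examples, and Section \ref{sec:disc} discusses their use and limitations. All proofs are in the Appendices.

\section{Methods}\label{sec:methods}

\subsection{IPW ATT Estimator and the Released File}

Let $A$ be a binary exposure, $Y^0$ and $Y^1$ the potential outcomes, $Y=AY^1+(1-A)Y^0$, and $L$ a vector of $J$ covariates. Write $p_1=P(A=1)$, let $E_1$ denote expectation given $A=1$, and let $\mu_a=E_1(Y^a)$. The estimand is $ATT=\mu_1-\mu_0$. Let $\cP$ be the set of distributions, with any finite $J\ge0$, such that
\begin{enumerate}
\item[(a)] $(Y^0,Y^1)$ is independent of $A$ given $L$;
\item[(b)] $P(A=1|L)=e=h/(1+h)$, where $h=\exp(\eta)$ and $\eta=\alpha_0+\alpha_1^TL$;
\item[(c)] $L$ has a nonsingular covariance matrix, $E\exp(c|L|)<\infty$ for all $c$, and $Y^0,Y^1$ have finite moments of all orders.
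\end{enumerate}
Given $n$ independent copies of $(L,A,Y)$, let $\hat\alpha$ be the maximum likelihood estimator (MLE) of $\alpha$. The true weight is $W=A+(1-A)h$, and $\hat W$ is the same expression evaluated at $\hat\alpha$. The IPW estimator is $\widehat{ATT}=\hat\mu_1-\hat\mu_0$, where $\hat\mu_a$ is the $\hat W$-weighted mean outcome among individuals with $A=a$. It is a function of the \emph{released file}
\[
\cR_n=\{(A_i,\hat W_i,Y_i):i=1,\dots,n\}.
\]
Every treated individual has weight one, so the propensity scores of the treated do not appear in $\cR_n$.

For each $P\in\cP$, $\sqrt n(\widehat{ATT}-ATT)\to^d N(0,\Sigma)$ for some $\Sigma=\Sigma(P)$. Define
\[
U=Y^1-\mu_1,\qquad V=Y^0-\mu_0,\qquad \sigma_1^2=E_1(U^2),\qquad\sigma_0^2=E_1(V^2),\qquad\omega^2=E_1(hV^2).
\]
The HW variance estimator, multiplied by $n$, converges to $\Sigma^*=(\sigma_1^2+\omega^2)/p_1$, which can lie on either side of $\Sigma$ \citep{Reifeis2020}. An estimator $\tilde\Sigma$ is called \emph{conservative} if $P\{\tilde\Sigma<\Sigma(P)-\epsilon\}\to0$ for every $P\in\cP$ and $\epsilon>0$. When $\Sigma>0$, a Wald interval based on a conservative estimator has at least nominal asymptotic coverage.

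\subsection{Sharp Variance Bounds}

Call $P'\in\cP$ \emph{compatible} with $P$ if $(A,W,Y)$ has the same distribution under both. The two may have different covariates. Let $F_1$ be the distribution of $U$ given $A=1$, and $F_0$ that of $(\eta,V)$ given $A=1$. For integrable $f$,
\begin{equation}\label{eq:tilt}
E\{(1-A)\,h\,f(L,Y^0)\}=p_1E_1\{f(L,Y^0)\}.
\end{equation}
Compatible distributions therefore share $p_1$, $F_1$, $F_0$, $ATT$, and $\Sigma^*$.

A \emph{coupling} $\pi$ is a joint distribution of $(U,\eta,V)$ with marginals $F_1$ and $F_0$. Given $\pi$, define the inner product $\ip{f_1}{f_2}=E_\pi\{(1+h)f_1f_2\}$, with norm $\|\cdot\|$. Let $G_0$ be the span of $1-e$ and $(1-e)\eta$. Write $f_\parallel$ for the projection of $f$ on $G_0$, and $f_\perp=f-f_\parallel$. With $D=\{2U+(h-1)V\}/(1+h)$, put
\begin{equation}\label{eq:Psi}
\Psi_\pm(\pi)=\sigma_1^2+\omega^2-\ip{D}{V_\parallel}-\tfrac12\ip{D}{V_\perp}\pm\tfrac12\|D_\perp\|\,\|V_\perp\|,
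\end{equation}
and
\begin{equation}\label{eq:bounds}
\Sigma_+=p_1^{-1}\max_\pi\Psi_+(\pi),\qquad \Sigma_-=p_1^{-1}\min_\pi\Psi_-(\pi).
\end{equation}

\begin{theorem}\label{thm:sharp}
For every $P\in\cP$, $\Sigma_+$ is the supremum and $\Sigma_-$ the infimum of $\Sigma(P')$ over the distributions $P'\in\cP$ compatible with $P$. Both are approached by distributions with at most two covariates.
\end{theorem}

Both problems in (\ref{eq:bounds}) are convex optimization problems. Indeed, $V_\parallel$, $V_\perp$, and $\|V_\perp\|$ are determined by $F_0$, so the two inner products in (\ref{eq:Psi}) are linear in $\pi$. Also
\[
\|D_\perp\|^2=\min_{\beta_0,\beta_1}E_\pi\big[(1-e)\{2U+(h-1)V-\beta_0-\beta_1\eta\}^2\big]
\]
is a minimum of linear functions of $\pi$, so its square root is concave. Thus $\Psi_+$ is concave and $\Psi_-$ is convex.

\subsection{Variance Estimators}

Let $n_1=\sum_iA_i$. Let $\hat F_1$ place mass $1/n_1$ on $Y_i-\hat\mu_1$ for each treated individual. Let $\hat F_0$ place mass proportional to $\hat W_i$ on $(\log\hat W_i,Y_i-\hat\mu_0)$ for each untreated individual. Define $\hat\Sigma_\pm$ by (\ref{eq:Psi}) and (\ref{eq:bounds}) with $(n_1/n,\hat F_1,\hat F_0)$ in place of $(p_1,F_1,F_0)$. A coupling is now a nonnegative $n_1\times(n-n_1)$ matrix with given row and column sums. To allow for $\alpha_1=0$, omit $(1-e)\eta$ from $G_0$ if the variance of $\eta$ under $\hat F_0$ is below $n^{-1/2}$.

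\begin{theorem}\label{thm:est}
For every $P\in\cP$, $\hat\Sigma_+\to\Sigma_+$ and $\hat\Sigma_-\to\Sigma_-$ in probability. In particular, $\hat\Sigma_+$ is conservative.
\end{theorem}

Optimization can be avoided at the price of a wider interval.

\begin{theorem}\label{thm:closed}
For every $P\in\cP$,
\begin{equation}\label{eq:closed}
\Sigma\le\Sigma_+\le\bar\Sigma=\frac1{4p_1}\Big\{\sqrt{\sigma_0^2+\omega^2}+\sqrt{(2\sigma_1+\sigma_0)^2+\omega^2}\Big\}^2 .
\end{equation}
For any $p_1\in(0,1)$ and $\sigma_1,\sigma_0,\omega>0$, $\bar\Sigma$ is the supremum of $\Sigma$ over the members of $\cP$ having these four values. If $E_1(UV)\ge\rho\sigma_1\sigma_0$, the inequality $\Sigma\le\bar\Sigma$ remains true with $4\sigma_1^2-4\rho\sigma_1\sigma_0+\sigma_0^2$ in place of $(2\sigma_1+\sigma_0)^2$.
\end{theorem}

To use (\ref{eq:closed}), compute
\[
s_1^2=\frac{\sum_{A_i=1}(Y_i-\hat\mu_1)^2}{n_1^2},\qquad
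s_0^2=\frac{\sum_{A_i=0}\hat W_i^2(Y_i-\hat\mu_0)^2}{(\sum_{A_i=0}\hat W_i)^2},\qquad
s_2^2=\frac{\sum_{A_i=0}\hat W_i(Y_i-\hat\mu_0)^2}{n_1\sum_{A_i=0}\hat W_i}.
\]
The HW standard error is $(s_1^2+s_0^2)^{1/2}$. Since $n(s_1^2,s_0^2,s_2^2)$ converges in probability to $(\sigma_1^2,\omega^2,\sigma_0^2)/p_1$, a conservative replacement is
\begin{equation}\label{eq:SE}
\overline{SE}=\tfrac12\sqrt{s_2^2+s_0^2}+\tfrac12\sqrt{(2s_1+s_2)^2+s_0^2}.
\end{equation}
This formula requires neither the number of covariates nor bounds on the propensity score.

\subsection{Optimality}

Theorem \ref{thm:sharp} concerns the true weights, so it does not by itself show that $\hat\Sigma_+$ is best. Estimated weights carry extra information. For example, a covariate whose true coefficient is zero has no effect on $W$ but does affect $\hat W$. If $W$ is discrete, that covariate can sometimes be read off the small differences among the estimated weights. The following condition prevents this.

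Suppose $\alpha_1\ne0$. Choose a covariate with nonzero coefficient and let $M$ denote the others, so that $(\eta,M)$ is an invertible affine function of $L$. Call $P$ \emph{smooth} if, for some such choice, there is a random vector $\xi$ with three properties:
\begin{enumerate}
\item[(S1)] $(M,Y^0,Y^1)$ is a function of $\xi$, and $P(A=1|\eta,\xi)=e$;
\item[(S2)] $\eta$ has a conditional density $f(\eta|\xi)$ whose square root is continuously differentiable in $\eta\in\mathbb R$;
\item[(S3)] $\ell=\partial\log f(\eta|\xi)/\partial\eta$ satisfies $E(\ell^4)<\infty$.
\end{enumerate}
The usual choice is $\xi=(M,Y^0,Y^1)$. Only one covariate needs to be continuous, and the outcomes may be discrete. For instance, $P$ is smooth if $\alpha_1\neq0$ and $(L,Y^0,Y^1)$ has a nonsingular Normal distribution.

\begin{theorem}\label{thm:opt}
Let $P\in\cP$ be smooth, and let $\tilde\Sigma\ge0$ be any sequence of measurable functions of $\cR_n$.
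\begin{enumerate}
\item[(i)] If $\tilde\Sigma$ is conservative, then $P(\tilde\Sigma<\Sigma_+-\epsilon)\to0$ for every $\epsilon>0$.
\item[(ii)] Suppose that, at some fixed level in $(0,1)$, the Wald interval with center $\widehat{ATT}$ and SE $(\tilde\Sigma/n)^{1/2}$ has at least nominal asymptotic coverage under every member of $\cP$ with $\Sigma>0$. If $\tilde\Sigma$ converges in probability under $P$ to a constant $c$, then $c\ge\Sigma_+$.
\item[(iii)] If $\sigma_0>0$, then $\Sigma_-<\Sigma_+$, and $\tilde\Sigma$ is inconsistent for $\Sigma$ under some distribution compatible with $P$.
\end{enumerate}
\end{theorem}

By Theorems \ref{thm:est} and \ref{thm:opt}, $\hat\Sigma_+$ is conservative throughout $\cP$, and at every smooth distribution it is asymptotically the smallest conservative estimator available from the released file.

\section{Asymptotic Calculations}\label{sec:calc}

Suppose first that $\alpha_1=0$, so $h=p_1/(1-p_1)$, and that the outcome is Normal with variance one in each exposure group. Then $V_\parallel=D_\parallel=0$. A coupling enters (\ref{eq:Psi}) only through $c=E_\pi(UV)$, which ranges over $[-1,1]$, and
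\[
\Psi_+=\tfrac12(h+3)-c+\tfrac12\{4+4(h-1)c+(h-1)^2\}^{1/2}.
\]
The maximum is at $c=-1$ if $h\le2$ and at $c=-1/(h-1)$ if $h>2$. Hence
\[
\frac{\Sigma_+}{\Sigma^*}=\begin{cases}4(1-p_1), & p_1\le2/3,\\ p_1^2/(2p_1-1), & p_1>2/3.\end{cases}
\]
The sharp SE is nearly twice the HW SE for a rare exposure, and nearly equal to it for a very common one. For $p_1>2/3$, neither perfect negative nor perfect positive dependence is least favorable.

The sharp bound can also be smaller than $\Sigma^*$. Among the treated, let $L$ be Bernoulli$(0.5)$, with $h=4+2L$, $Y^0=2L-1$, and $\sigma_1=1$. Then $V\in G_0$, and (\ref{eq:Psi}) reduces to $E_\pi(U-V)^2\le4$, whereas $p_1\Sigma^*=6$. Here the interval based on $\hat\Sigma_+$ is asymptotically shorter than the HW interval.

Table \ref{tab:calc} evaluates the closed-form bound in the four scenarios of \citet{Reifeis2020}. The HW estimator is anti-conservative in scenarios (i) and (iii). Formula (\ref{eq:SE}) is conservative in all four, and in the limit it is between 1.3 and 2.5 times the true standard deviation. The sharp bound lies between $\Sigma$ and $\bar\Sigma$; it has not been evaluated for these scenarios.

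\begin{table}[ht]
\centering
\caption{The closed-form bound $\bar\Sigma$ in the scenarios of Table 1 of \citet{Reifeis2020}. The values of $\Sigma$ and $\Sigma^*$ are from their Table 2.}
\label{tab:calc}
\begin{tabular}{rrrrrrrrr}
\hline
Scenario & $p_1$ & $\sigma_1^2$ & $\sigma_0^2$ & $\omega^2$ & $\Sigma$ & $\Sigma^*$ & $\bar\Sigma$ & $(\bar\Sigma/\Sigma)^{1/2}$\\
\hline
(i) & 0.158 & 0.25 & 0.54 & 0.11 & 3.90 & 2.26 & 10.4 & 1.6\\
(ii) & 0.737 & 1.10 & 0.73 & 2.09 & 1.36 & 4.33 & 8.4 & 2.5\\
(iii) & 0.731 & 1.25 & 0.50 & 1.38 & 4.37 & 3.59 & 7.0 & 1.3\\
(iv) & 0.500 & 3.57 & 2.12 & 8.68 & 11.28 & 24.50 & 43.2 & 2.0\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

Under a correctly specified logistic model, valid large-sample inference about the ATT is possible from the exposures, weights, and outcomes alone. Formula (\ref{eq:SE}) provides it with one more sum of squares than the HW formula, and $\hat\Sigma_+$ provides it optimally at smooth distributions. The resulting intervals can be considerably wider than those from stacked estimating equations, which remain preferable when the covariates are available. Theorem \ref{thm:opt} shows that, under smoothness, the gap $\Sigma_+-\Sigma$ is an unavoidable cost of withholding the covariates. The lower bound $\Sigma_-$ indicates the most that an analyst could gain by requesting them.

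The results have several limitations. They use the maximum likelihood score equations, and do not cover misspecified models or weights fit by covariate balancing. The guarantees are pointwise and asymptotic, and finite sample performance has not been studied. Finally, optimality refers to variance estimation for the IPW estimator. Whether a different point estimator computed from the same file permits shorter valid intervals is left open.

\begin{thebibliography}{99}
\bibitem[Aronow et al.(2014)]{Aronow2014} Aronow, P. M., Green, D. P., and Lee, D. K. K. (2014). Sharp bounds on the variance in randomized experiments. \emph{Annals of Statistics}, 42:850--871.
\bibitem[Cha et al.(2026)]{Cha2026} Cha, J., Sasaki, Y., and Tan, N. M. P. (2026). Bounds for standard errors in combined data. arXiv:2606.24867.
\bibitem[Cocci and Plagborg-M{\o}ller(2025)]{Cocci2025} Cocci, M. D. and Plagborg-M{\o}ller, M. (2025). Standard errors for calibrated parameters. \emph{Review of Economic Studies}.
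\bibitem[Hartman et al.(2025)]{Hartman2025} Hartman, E., Hazlett, C., and Sadeghpour, A. (2025). Inference with weights: Residualization produces short, valid intervals for varying estimands and varying resampling processes. arXiv:2507.19607.
\bibitem[Leamer(1978)]{Leamer1978} Leamer, E. E. (1978). \emph{Specification Searches}. Wiley.
\bibitem[Li et al.(2025)]{Li2025} Li, H., Liu, Y., Zhou, Y., Liu, J., Fu, D., and Matsouaka, R. A. (2025). Variance estimation for weighted average treatment effects. arXiv:2508.08167.
\bibitem[Lunceford and Davidian(2004)]{Lunceford2004} Lunceford, J. K. and Davidian, M. (2004). Stratification and weighting via the propensity score in estimation of causal treatment effects: a comparative study. \emph{Statistics in Medicine}, 23:2937--2960.
\bibitem[Matsouaka et al.(2022)]{Matsouaka2022} Matsouaka, R. A., Liu, Y., and Zhou, Y. (2022). Variance estimation for the average treatment effects on the treated and on the controls. arXiv:2209.10742.
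\bibitem[Morita et al.(2026)]{Morita2026} Morita, H., Orihara, S., Shimizu, F., and Taguri, M. (2026). On the conservativeness of robust variance estimators in propensity score weighted Cox models. arXiv:2604.15104.
\bibitem[Neyman(1923)]{Neyman1923} Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in \emph{Statistical Science} (1990), 5:465--472.
\bibitem[Orihara(2023)]{Orihara2023} Orihara, S. (2023). Evaluating the conservativeness of robust sandwich variance estimator in weighted average treatment effects. arXiv:2310.20182.
\bibitem[Reifeis and Hudgens(2020)]{Reifeis2020} Reifeis, S. A. and Hudgens, M. G. (2020). On variance of the treatment effect in the treated using inverse probability weighting. arXiv:2011.11874. Published version: \emph{American Journal of Epidemiology} (2022), 191:1092--1097.
\bibitem[Rubin(2008)]{Rubin2008} Rubin, D. B. (2008). For objective causal inference, design trumps analysis. \emph{Annals of Applied Statistics}, 2:808--840.
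\bibitem[van der Vaart(1998)]{vdV1998} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Villani(2009)]{Villani2009} Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
\end{thebibliography}

\begin{appendices}

\section{Derivation of the Sharp Bounds}\label{app:sharp}

\subsection*{A.1 The Asymptotic Variance}

Let $X=(1,L^T)^T$. Expanding the stacked estimating equations and using (\ref{eq:tilt}), the influence function of $\widehat{ATT}$ is
\[
p_1^{-1}\{AU-(1-A)hV-(A-e)X^T\beta\},\qquad \beta=[E_1\{(1-e)XX^T\}]^{-1}E_1(VX).
\]
Put $g=(1-e)X^T\beta$. Because $A-e=\{A-(1-A)h\}(1-e)$, the expression in braces equals $A(U-g)-(1-A)h(V-g)$. Therefore
\begin{equation}\label{eq:var1}
p_1\Sigma=E_1\{(U-g)^2+h(V-g)^2\}.
\end{equation}
Use the inner product $\ip{f_1}{f_2}=E_1\{(1+h)f_1f_2\}$ on functions of $(L,U,V)$. The definition of $\beta$ gives $E_1\{(V-g)X\}=0$. Since $(1+h)(1-e)=1$, this says that $g$ is the orthogonal projection of $V$ on the span $G$ of the components of $(1-e)X$. In particular $\|g\|^2=\ip gV$, and expanding (\ref{eq:var1}) gives
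\begin{equation}\label{eq:var2}
p_1\Sigma=\sigma_1^2+\omega^2-2E_1\{(U+hV)g\}+\ip gV=\sigma_1^2+\omega^2-\ip Dg .
\end{equation}
This is a rewriting of the variance formulas of \citet{Reifeis2020} and \citet{Orihara2023}.

\subsection*{A.2 Validity}

We use the elementary fact that all orthogonal projections of a vector lie on the sphere having that vector as a diameter. The same fact underlies the ellipsoid bounds for regression coefficients of \citet{Leamer1978}.

Let $\pi$ be the distribution of $(U,\eta,V)$ given $A=1$. Since $\eta$ is linear in $X$, we have $G_0\subseteq G$. Hence $g=V_\parallel+k$, where $k$ is the projection of $V_\perp$ on $G$ and is orthogonal to $G_0$. As $\ip k{V_\perp-k}=0$, the vector $r=k-V_\perp/2$ has norm $\|V_\perp\|/2$. It is also orthogonal to $G_0$. By (\ref{eq:var2}),
\[
p_1\Sigma=\sigma_1^2+\omega^2-\ip D{V_\parallel}-\tfrac12\ip D{V_\perp}-\ip{D_\perp}r .
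\]
The Cauchy-Schwarz inequality gives $\Psi_-(\pi)\le p_1\Sigma\le\Psi_+(\pi)$. The same argument applies to every compatible $P'$, so $\Sigma_-\le\Sigma(P')\le\Sigma_+$. Attainment of the extrema over $\pi$ is shown in Appendix \ref{app:est}. The next lemma completes the proof of Theorem \ref{thm:sharp}.

\subsection*{A.3 Sharpness}

\begin{lemma}\label{lem:construct}
Let $P\in\cP$. Fix a coupling $\pi$, a sign, and $\epsilon>0$. There is a compatible $P'\in\cP$ with at most two covariates such that $|p_1\Sigma(P')-\Psi_\pm(\pi)|<\epsilon$. If $P$ is smooth, $P'$ can be taken smooth.
\end{lemma}

\begin{proof}
\emph{Choice of a covariate.} Work first under $\pi$. Put $k=0$ if $V_\perp=0$ or $D_\perp=0$, and otherwise put
\[
k=\tfrac12V_\perp\mp\tfrac12\|V_\perp\|\,D_\perp/\|D_\perp\|.
\]
In each case $k$ is orthogonal to $G_0$ and $\ip k{V-k}=0$. Thus $V_\parallel+k$ is the projection of $V$ on $G_0+\mathrm{span}(k)$, and
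\[
\sigma_1^2+\omega^2-\ip D{V_\parallel+k}=\Psi_\pm(\pi).
\]
Functions $(1-e)z(U,\eta,V)$ with $z$ bounded and continuous are dense in our Hilbert space, because multiplication by $1-e$ is an isometry onto it from $L^2\{(1-e)\,d\pi\}$. If $k\neq0$, choose $z$ with $(1-e)z$ so close to $k$ that it lies outside $G_0$ and the projection $g_z$ of $V$ on $G_0+\mathrm{span}\{(1-e)z\}$ satisfies
\begin{equation}\label{eq:approx}
|\sigma_1^2+\omega^2-\ip D{g_z}-\Psi_\pm(\pi)|<\epsilon/2.
\end{equation}
If $k=0$, take $z=0$ and $g_z=V_\parallel$.

\emph{Construction of $P'$.} Let $\delta>0$ and let $N$ denote an independent standard Normal variable. Let $K_\delta(\cdot|x,v)$ be the conditional distribution of $U$ given $(\eta+\delta N,V)=(x,v)$ when $(U,\eta,V)\sim\pi$. Now draw an individual from $P$, set $\tilde\eta=\eta+\delta N$, and draw $U'$ from $K_\delta(\cdot|\tilde\eta,V)$ using independent randomness. Put $Z=z(U',\tilde\eta,V)$. Let $P'$ be the distribution with exposure $A$, potential outcomes $Y^0$ and $\mu_1+U'$, and covariates $(\eta,Z)$. Omit $\eta$ if it is constant, and omit $Z$ if $k=0$.

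The probability that $A=1$ given all the other variables is still $e$, so (a) and (b) hold with the same $W$. Given $A=1$, the triple $(U',\tilde\eta,V)$ is distributed as $(U,\eta+\delta N,V)$ is under $\pi$. In particular $U'\sim F_1$ given $A=1$, so the distribution of $(A,W,Y)$ is unchanged. The moment conditions in (c) hold because $Z$ is bounded and $E|U'|^m=p_1E_1\{(1+h^{-1})|U'|^m\}$ is finite by the Cauchy-Schwarz inequality.

Let $\delta\to0$. Given $A=1$, $(U',\eta,V,Z)$ converges in distribution to $(U,\eta,V,z(U,\eta,V))$ under $\pi$. The first three coordinates have fixed marginals and the last is bounded. By uniform integrability, the finitely many expectations that determine (\ref{eq:var2}) converge. The limiting Gram matrix is nonsingular by the choice of $z$. Hence $P'\in\cP$ for small $\delta$, and $p_1\Sigma(P')\to\sigma_1^2+\omega^2-\ip D{g_z}$. With (\ref{eq:approx}), this proves the first claim.

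\emph{Smoothness.} If $P$ is smooth, take $\xi'=(\xi,\tilde\eta,U')$. It determines $Z$ and both potential outcomes, so (S1) holds. The density of $\eta$ given $\xi'$ is proportional to $f(\eta|\xi)\exp\{-(\tilde\eta-\eta)^2/(2\delta^2)\}$. This satisfies (S2), and its logarithmic derivative $\ell+N/\delta$ satisfies (S3).
\end{proof}

\section{Consistency of the Estimated Bounds}\label{app:est}

We prove Theorem \ref{thm:est}. The variance of $\eta$ under $\hat F_0$ is $O_P(n^{-1})$ if $\alpha_1=0$, and has a positive limit otherwise. So with probability tending to one the estimator uses functions that form a basis of the population $G_0$. We may assume that it always does. By passing to subsequences we may also assume that $(\hat\alpha,\hat\mu_1,\hat\mu_0)$ converges almost surely.

Apply the uniform strong law of large numbers over a compact neighborhood of $(\alpha,\mu_1,\mu_0)$, with envelopes supplied by (c). Together with (\ref{eq:tilt}), it shows that almost surely $\hat F_a\to F_a$ weakly for $a=0,1$, and that the integrals of $|U|^m$, $|V|^m$, and $\exp(m|\eta|)$ under these distributions stay bounded for every integer $m\geq1$. Fix such a realization.

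The functions $\Psi_\pm$ depend on $\pi$ through finitely many integrals: $\sigma_1^2$, $\omega^2$, and the inner products among $D$, $V$, and the basis of $G_0$. The dependence is continuous where the Gram matrix of the basis is nonsingular. Each integrand is continuous and, by the moment bounds, uniformly integrable over all couplings of $(\hat F_1,\hat F_0)$ and all $n$. Therefore $\Psi_\pm(\pi_n)\to\Psi_\pm(\pi)$ whenever such couplings $\pi_n$ converge weakly to $\pi$. The same reasoning shows that $\Psi_\pm$ are continuous on the weakly compact set of couplings of $(F_1,F_0)$, so the extrema in (\ref{eq:bounds}) are attained.

Any sequence of empirical maximizers is tight, and its limit points are couplings of $(F_1,F_0)$. Hence $\limsup\hat\Sigma_+\le\Sigma_+$. Conversely, let $\pi$ be a population maximizer. By weak convergence, $\hat F_a$ can be coupled with $F_a$ so that the difference between the two coordinates tends to zero in probability. Gluing these two couplings to $\pi$ \citep[Chapter 1]{Villani2009} produces couplings $\pi_n$ of $(\hat F_1,\hat F_0)$ that converge to $\pi$. Hence $\liminf\hat\Sigma_+\ge\Sigma_+$. The argument for $\hat\Sigma_-$ is the same. \qed

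\section{The Closed-Form Bound}\label{app:closed}

We prove Theorem \ref{thm:closed}. Since $g$ is a projection of $V$, we have $g=V/2+r$ with $\|r\|^2=\|V\|^2/4=(\sigma_0^2+\omega^2)/4$. By (\ref{eq:var1}), $(p_1\Sigma)^{1/2}$ is the length of $(U-V/2,V/2)-(r,r)$ in the norm $(f_1,f_2)\mapsto\{E_1(f_1^2+hf_2^2)\}^{1/2}$. The triangle inequality gives
\[
2(p_1\Sigma)^{1/2}\le\{E_1(2U-V)^2+\omega^2\}^{1/2}+(\sigma_0^2+\omega^2)^{1/2}.
\]
This proves the statement involving $\rho$. The value $\rho=-1$ is always allowed and gives $\Sigma\le\bar\Sigma$. Compatible distributions share $\bar\Sigma$, so $\Sigma_+\le\bar\Sigma$ by Theorem \ref{thm:sharp}.

For sharpness, fix $p_1,\sigma_1,\sigma_0,\omega$ and a small $\delta>0$. Define a distribution $\pi$ with three strata and an independent, symmetric random sign $\varepsilon$:
\[
\begin{array}{c|ccc}
\text{probability} & h & U & V\\ \hline
\delta^2 & \delta & -\varepsilon\sigma_1/\delta & \varepsilon a_1/\delta\\
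\delta & 1/\delta & 0 & \varepsilon a_2\\
1-\delta-\delta^2 & h_\delta & 0 & 0
\end{array}
\]
Choose $h_\delta>0$ so that $E_\pi(1/h)=(1-p_1)/p_1$. Choose $a_1,a_2>0$ so that $a_1^2+\delta a_2^2=\sigma_0^2$ and $\delta a_1^2+a_2^2=\omega^2$. These choices are possible for small $\delta$, and $(a_1,a_2)\to(\sigma_0,\omega)$ as $\delta\to0$. Let $(Y^1,L,Y^0)=(U,\eta,V)$ have distribution $p_1(1+1/h)\,d\pi$, and draw $A$ with probability $e$. This defines a member of $\cP$ with the prescribed four values, and its distribution given $A=1$ is $\pi$.

By the symmetry of $\varepsilon$, $V_\parallel=D_\parallel=0$. Put $T=\sigma_0^2+\omega^2$ and $S=(2\sigma_1+\sigma_0)^2+\omega^2$. Then $\|V\|^2=T$, $\ip DV=-2\sigma_1a_1+\omega^2-\sigma_0^2$, and
\[
\|D\|^2=\frac{\{2\sigma_1+(1-\delta)a_1\}^2+(1-\delta)^2a_2^2}{1+\delta}\to S .
\]
It follows that
\[
\Psi_+(\pi)\to\sigma_1^2+\sigma_1\sigma_0+\tfrac12T+\tfrac12\sqrt{ST}=\tfrac14(\sqrt S+\sqrt T)^2=p_1\bar\Sigma.
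\]
Lemma \ref{lem:construct} completes the proof. \qed

\section{Contiguity and Optimality}\label{app:opt}

Two sequences of distributions are mutually contiguous if a sequence of events has probability tending to zero under one exactly when it does under the other.

\begin{lemma}\label{lem:contig}
If $P\in\cP$ is smooth, the distributions of $\cR_n$ and of $\{(A_i,W_i,Y_i):i=1,\dots,n\}$ are mutually contiguous.
\end{lemma}

A fixed change of order $n^{-1/2}$ in $\alpha$ will be seen to give a contiguous file. The difficulty is that $\hat\alpha$ depends on the data. To handle it we perturb the log odds of the treated individuals. They are absent from the file, but they can move $\hat\alpha$ in every direction.

\begin{proof}
Fitted values are invariant under affine changes of the covariates, so take $X=(1,\eta,M^T)^T\in\mathbb R^d$, where $d=J+1$. For $t\in\mathbb R^d$, let $\cR_n(t)$ be the file in which untreated individual $i$ has log weight $\eta_i+t^TX_i/\sqrt n$. Then $\cR_n(0)$ is the file of true weights and $\cR_n=\cR_n(\hat t)$, where $\hat t$ is the MLE in this parametrization. Set $\hat t=0$ when there is no unique MLE, an event of vanishing probability. Write $B_r$ for the ball of radius $r$ about zero.

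\emph{Step 1: small perturbations of $\eta$.} Let $b=b(\eta,\xi,A)\in\mathbb R^d$ be infinitely differentiable in $\eta$, with bounded first and second derivatives $b',b''$, and let $E|b|^4<\infty$. We claim that, for each fixed $s$, replacing every $\eta_i$ by $\eta_i+s^Tb_i/\sqrt n$ gives a sample mutually contiguous with $\{(\eta_i,\xi_i,A_i)\}$.

The density $f_A$ of $\eta$ given $(\xi,A)$ is proportional to $f(\eta|\xi)\{Ae+(1-A)(1-e)\}$. It has a continuously differentiable square root and logarithmic derivative $\ell_A=\ell+A-e$. For small $|\theta|$, the map $\eta\mapsto x=\eta+\theta^Tb$ is a diffeomorphism of $\mathbb R$, and $x$ has conditional density $f_A(\eta)/(1+\theta^Tb')$. At fixed $x$, the square root of this density is continuously differentiable in $\theta$, and the score is
\[
-\frac{b'+b\,\ell_A}{1+\theta^Tb'}+\frac{b\,\theta^Tb''}{(1+\theta^Tb')^2}.
\]
By (S3) and dominated convergence, the Fisher information is finite and continuous in $\theta$. These two properties imply differentiability in quadratic mean, which implies mutual contiguity of the $n$-fold products at $\theta=0$ and $\theta=s/\sqrt n$ \citep[Lemma 7.6, Theorem 7.2, and Example 6.5]{vdV1998}. This proves the claim.

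The perturbation leaves $Y_i$ and $M_i$ unchanged, since they are functions of $(\xi_i,A_i)$. Taking $b=(1-A)X$ shows that $\cR_n(t)$ and $\cR_n(0)$ are mutually contiguous for each fixed $t$.

\emph{Step 2: moving the MLE.} Let $u$ be the second unit vector in $\mathbb R^d$, and now take
\[
b=A\,1(|M|\le K)\,\kappa,\qquad \kappa=\frac{\partial}{\partial\eta}\{(1-e)X\}=(1-e)(u-eX).
\]
This $b$ and its derivatives are bounded. For large $K$, the matrix $E(bb^T)$ is nonsingular. To see this, suppose $c^Tb=0$ almost surely, with $c=(c_1,c_2,c_3^T)^T$. For almost every $M$ with $|M|\le K$, the equation
\[
c_2=e\,(c_1+c_2\eta+c_3^TM)
\]
then holds on a set of $\eta$ of positive Lebesgue measure, and hence for all $\eta$ by analyticity. Letting $\eta\to-\infty$ gives $c_2=0$. Then $c_1+c_3^TM=0$ almost surely on $\{|M|\le K\}$. By (c), the second moment matrix of $(1,M^T)1(|M|\le K)$ is nonsingular for large $K$, so $c=0$.

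Put $\eta_i^s=\eta_i+s^Tb_i/\sqrt n$ and $X_i^s=(1,\eta_i^s,M_i^T)^T$. Let $\hat t(s)$ be the MLE computed from this perturbed sample, so that $\hat t(0)=\hat t$. It solves
\[
\Phi_n(t,s)=n^{-1/2}\sum_i\{A_i-\mathrm{expit}(\eta_i^s+t^TX_i^s/\sqrt n)\}X_i^s=0.
\]
Let $H=E\{e(1-e)XX^T\}$. We have $\Phi_n(0,0)=O_P(1)$. By the uniform law of large numbers,
\[
\partial\Phi_n/\partial t^T\to-H,\qquad \partial\Phi_n/\partial s^T\to E(\kappa b^T)=E(bb^T)
\]
in probability, uniformly on compact sets of $(t,s)$. Also $\Phi_n(\cdot,s)$ is the gradient of a concave function.

Fix $r$. It follows that, with probability tending to one, there is a unique root $\hat t(s)$ for every $s\in B_r$, and that $\sup_{B_r}|\hat t(s)|=O_P(1)$. By the implicit function theorem, $\hat t(\cdot)$ is continuously differentiable, and its derivative converges in probability, uniformly on $B_r$, to the nonsingular matrix $\Gamma=H^{-1}E(bb^T)$. So with probability tending to one, the derivative of $\Gamma^{-1}\hat t(\cdot)$ is within $1/2$ of the identity in operator norm throughout $B_r$. On that event $\hat t(\cdot)$ is injective on $B_r$, its absolute Jacobian lies between two positive constants, and
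\begin{equation}\label{eq:image}
\hat t+\Gamma B_{r/2}\ \subseteq\ \hat t(B_r)\ \subseteq\ \hat t+\Gamma B_{3r/2}.
\end{equation}

\emph{Step 3: change of variables.} Let $C_n$ be measurable sets of files, and define the random sets
\[
\mathcal T_n=\{t:\cR_n(t)\in C_n\},\qquad \mathcal S_n=\{s:\hat t(s)\in\mathcal T_n\}.
\]
Call a sequence of random sets \emph{negligible} if, for every $r$, the volume of its intersection with $B_r$ tends to zero in probability. By (\ref{eq:image}), the Jacobian bounds, and $\hat t=O_P(1)$, the sequence $\mathcal S_n$ is negligible if and only if $\mathcal T_n$ is.

The perturbation in Step 2 changes only the log odds of treated individuals. Therefore $\cR_n(\hat t(s))$ is exactly the released file of the perturbed sample. By Step 1, along any subsequence and for any fixed $s$,
\begin{equation}\label{eq:equiv}
P(s\in\mathcal S_n)\to0\quad\Longleftrightarrow\quad P(\cR_n\in C_n)\to0.
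\end{equation}
The expected volume of $\mathcal S_n\cap B_r$ is $\int_{B_r}P(s\in\mathcal S_n)\,ds$. If $P(\cR_n\in C_n)\to0$, then $\mathcal S_n$ is negligible by (\ref{eq:equiv}) and dominated convergence. Conversely, if $\mathcal S_n$ is negligible, the integral tends to zero. Every subsequence then has a further subsequence along which $P(s\in\mathcal S_n)\to0$ for almost every $s\in B_r$, and (\ref{eq:equiv}) gives $P(\cR_n\in C_n)\to0$.

The same argument, using the last sentence of Step 1, shows that $\mathcal T_n$ is negligible if and only if $P\{\cR_n(0)\in C_n\}\to0$. Combining the three equivalences proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Let $P'$ be smooth and compatible with $P$. The file of true weights has the same distribution under $P$ and $P'$. By Lemma \ref{lem:contig}, the distributions of $\cR_n$ under $P$ and $P'$ are mutually contiguous. By Lemma \ref{lem:construct}, such a $P'$ can be chosen with $\Sigma(P')$ arbitrarily close to $\Sigma_+$, or to $\Sigma_-$.

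(i) Choose $P'$ with $\Sigma(P')>\Sigma_+-\epsilon/2$. Since $\tilde\Sigma$ is conservative, $P'(\tilde\Sigma<\Sigma_+-\epsilon)\to0$. By contiguity the same holds under $P$.

(ii) If $c<\Sigma_+$, choose $P'$ with $\Sigma(P')>c$. By contiguity, $\tilde\Sigma\to c$ in probability under $P'$. Let $q$ be the Normal quantile used in the interval. By Slutsky's theorem, coverage under $P'$ tends to the probability that a standard Normal variable is at most $q\{c/\Sigma(P')\}^{1/2}$ in absolute value. This is below the nominal level, a contradiction.

(iii) Let $\pi$ be the distribution of $(U,\eta,V)$ given $A=1$ under $P$. By smoothness, $\eta$ has a conditional density given $(U,V)$. If $V_\perp=0$ or $D_\perp=0$, then for some constants $\beta_0,\beta_1$ one of the equations
\[
(1+h)V=\beta_0+\beta_1\eta,\qquad 2U+(h-1)V=\beta_0+\beta_1\eta
\]
holds almost surely. When $V\ne0$, each has at most two solutions $\eta$, because $h=\exp(\eta)$ is strictly convex. As $\sigma_0>0$, this is impossible. Hence $\Psi_-(\pi)<\Psi_+(\pi)$ and $\Sigma_-<\Sigma_+$. There are thus two smooth distributions compatible with $P$ that have different values of $\Sigma$. If $\tilde\Sigma$ is consistent under one, it has the same limit under the other by contiguity, and so is inconsistent there.
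\end{proof}

\end{appendices}
\end{document}
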